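\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hle}{\trianglelefteq}
\newcommand{\hge}{\trianglerighteq}
\newcommand{\ls}{\lambda^{\sharp}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1} (#2).}

\title{The Exact Uniqueness Threshold in a Time-Dependent\\
Potential Game for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

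\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), a self-interested client decides how much to train and in which rounds. Liu, Wang and Zuazua modeled these decisions as a potential game. For quadratic costs and efforts that are constant in time, they proved that the Nash equilibrium (NE) is unique at every reward factor other than a critical value $\lambda^*$. We remove the stationarity assumption and give a necessary and sufficient condition for uniqueness in their total-budget game, for any number $T$ of rounds and any reward factors $\lambda_1\ge\dots\ge\lambda_T>0$. When $\lambda_1>\max\{\lambda^*,\lambda_2\}$, the NE is unique if and only if $\lambda_2$ lies below a second threshold $\ls\in[\lambda^*,\lambda_1)$. This threshold is determined by a monotone best-response iteration, and it equals $\lambda^*$ when payoffs are concave and the stationary equilibrium has a jump. We also find all NEs for a constant reward factor. Above $\lambda^*$ there are exactly $2^T-1$ of them while all payoffs are concave, and exactly $T$ afterwards.
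\end{abstract}

\section{Introduction}

In federated learning (FL) \citep{mcmahan}, clients train a common model on their own data over a sequence of communication rounds. Local training is costly, so the server may have to pay for it. \citet{lwz} proposed a unit price equal to a reward factor times the average effort of the clients. The resulting interaction is a potential game, and its Nash equilibria (NEs) predict how much training takes place.

\subsection{Motivations}

\paragraph{Efforts that vary over rounds.}
The main theorem of \citet{lwz} concerns clients who must use the same effort in every round. It gives a unique NE for every reward factor $\lambda$ different from an explicit value $\lambda^*$, and it describes the NEs at $\lambda^*$. Their model also includes clients who freely divide a total budget among the rounds. For that game they observe that permuting the rounds of a nonstationary NE, if there is one, produces another NE. They do not determine when uniqueness holds.

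\paragraph{Rewards that vary over rounds.}
The first direction for future work in \citet{lwz} is to discount the reward over time, in the hope that this restores uniqueness. Two questions arise:
\begin{itemize}
\item For which reward schedules does the total-budget game have a unique NE?
\item Without discounting, how many NEs are there, and what do they look like?
\end{itemize}
The difficulty lies above $\lambda^*$, which is the range recommended to the server. There the potential is not concave. Moreover, the rounds compete for one budget, so best responses are not monotone in the coordinatewise order.

\subsection{Main Results}

We answer both questions for quadratic costs. The model is defined in Section~\ref{sec:model}; its reward factors are $\lambda_1\ge\dots\ge\lambda_T>0$.
\begin{enumerate}
\item \textbf{An exact condition for uniqueness.} Theorem~\ref{thm:uniq} covers all schedules, weights, cost coefficients and positive budgets, including those for which individual payoffs are not concave. Its case $T=1$ is the theorem of \citet{lwz}. See Table~\ref{tab}.
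\item \textbf{The effect of discounting.} Let $\lambda_t=\lambda\gamma_t$ with $1=\gamma_1>\gamma_2$. Corollary~\ref{cor:disc} gives uniqueness for all $\lambda<\lambda^*/\gamma_2$ other than $\lambda^*$. This range is exact when payoffs are concave and the stationary equilibrium has a jump.
\item \textbf{All equilibria without discounting.} Theorem~\ref{thm:flat} lists the NEs. As the reward factor grows, there is one NE, then a continuum at $\lambda^*$, then exactly $2^T-1$, and finally exactly $T$.
\item \textbf{A best-response test.} By Theorem~\ref{thm:test}, uniqueness above $\lambda^*$ is determined by one run of the best-response algorithm, started with all budgets in round~2.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Uniqueness for $T\ge2$. The constants are introduced in Section~\ref{sec:uniq}.}
\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Schedule & The NE is unique\\
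\midrule
$\lambda_1<\lambda^*$ & always\\
$\lambda_1=\lambda^*>\lambda_2$ & if and only if $c_1\ge c_2$\\
$\lambda_1=\lambda_2\ge\lambda^*$ & never\\
$\lambda_1>\max\{\lambda^*,\lambda_2\}$ & if and only if $\lambda_2<\ls$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is \citet{lwz}, from which we take the game, its potential and the constants $\bar\lambda,\lambda^*,c_1,c_2$. Three other lines of research are relevant.

\subsubsection{Network Games with One Activity}
\citet{bbd} prove uniqueness for bounded scalar actions under strategic complementarities, extending a result of \citet{kennan} on increasing concave maps. \citet{mcf} give necessary and sufficient conditions for saturated linear best responses with spectral radius at most one. These settings are coordinatewise monotone, which ours is not when $T\ge2$.

\subsubsection{Network Games with Several Activities}
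\citet{czz} study interdependent activities without a budget, and \citet{zz} study shocks and targeting under an aggregate effort constraint. \citet{po} allow general convex strategy sets and derive uniqueness from monotonicity or $P$-matrix properties of the game Jacobian. The Jacobian of our game is not a $P$-matrix when $\lambda_1\ge\lambda^*$. Nearest to our question are \citet{bd}, who find multiple equilibria under strong interaction when each agent splits one unit between two activities. Strategies are then effectively scalar. We are not aware of an earlier exact criterion or equilibrium count for an arbitrary number of competing activities in this range.

\subsubsection{Order Methods}
We use two classical ideas: comparing fixed points through their largest ratio \citep{kras,kennan}, and iterating monotone best responses from a greatest strategy profile \citep{topkis,mr}. To make them applicable, we order strategies by their coordinates in the Helmert basis \citep{lancaster}. The corresponding cone is known in statistics as the cone of starshaped sequences \citep{shaked}. The steps specific to this paper are the monotonicity of the game in that order, and Lemma~\ref{lem:merge}, which compares an arbitrary NE with a profile to which the order applies.

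\subsection{Notation}
We write $[m]=\{1,\dots,m\}$. A profile is an array $s=(s_i^t)$, where $s_i\in\R^T$ is the strategy of client $i$ and $s^t\in\R^m$ lists the efforts in round $t$. We also write $s=(s^1,\dots,s^T)$. Superscripts on efforts are round indices. Inequalities, minima, maxima and positive parts $(\cdot)_+$ of vectors are taken coordinatewise, and $y>0$ means that every coordinate is positive. An NE is a profile of pure strategies from which no client has a profitable unilateral deviation.

\subsection{Outline of the Paper}
Section~\ref{sec:model} sets up the game and Section~\ref{sec:results} states the results. Section~\ref{sec:ex} gives examples. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists the questions that remain.

\section{The Total-Budget Game}\label{sec:model}

Fix $m\ge2$ clients and $T\ge1$ rounds. Client $i$ has a weight $\rho_i>0$, with $\sum_i\rho_i=1$, a cost coefficient $\alpha_i>0$, and budget bounds $0<b_i\le B_i$. The reward factors satisfy $\lambda_1\ge\dots\ge\lambda_T>0$. This ordering is no restriction, since the rounds can be relabeled. We put $\lambda_{T+1}=0$.

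\begin{definition}[The game $\Gamma$]
Client $i$ has the strategy set and payoff
\[
\cS_i=\Big\{u\in\R_+^T : b_i\le\sum_t u^t\le B_i\Big\},\qquad
P_i(s)=\sum_{t=1}^T\Big(\lambda_t s_i^t\sum_{j=1}^m\rho_js_j^t-\alpha_i(s_i^t)^2\Big).
\]
We set $\cS=\prod_i\cS_i$. A profile is \emph{front-loaded} if $s^1\ge s^2\ge\dots\ge s^T$.
\end{definition}

As in \citet{lwz}, the function
\[
\Phi(s)=\sum_{t=1}^T\bigg[\frac{\lambda_t}{2}\Big(\sum_i\rho_is_i^t\Big)^2
+\sum_i\Big(\frac{\lambda_t}{2}\rho_i^2-\rho_i\alpha_i\Big)(s_i^t)^2\bigg]
\]
satisfies $\nabla_{s_i}\Phi=\rho_i\nabla_{s_i}P_i$. It is thus a weighted potential \citep{ms}, and each of its maximizers on the compact set $\cS$ is an NE.

\begin{lemma}[Existence of a front-loaded NE]\label{lem:sort}
Some maximizer of $\Phi$ is front-loaded. Every maximizer satisfies $s^t\ge s^\tau$ whenever $\lambda_t>\lambda_\tau$.
\end{lemma}
\begin{proof}
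Let $u_\downarrow$ be the nonincreasing rearrangement of $u$. For $u,v\in\R_+^T$ we have the rearrangement inequality
\begin{equation}\label{eq:rearr}
\sum_t\lambda_tu^tv^t\le\sum_t\lambda_tu_\downarrow^tv_\downarrow^t .
\end{equation}
Indeed, expanding the three sequences in indicators of level sets reduces it to $|E_1\cap E_2\cap E_3|\le\min_j|E_j|$. Hence sorting every client's strategy does not decrease $\Phi$. At a maximizer, \eqref{eq:rearr} must be an equality for $u=v=s_i$, which gives the second claim.
\end{proof}

\section{Uniqueness Results and a Best-Response Test}\label{sec:results}

We state the uniqueness theorem first. We then treat discounted and constant schedules, and finally identify the new threshold through best responses.

\subsection{Uniqueness of the NE}\label{sec:uniq}

The statements use the following constants of \citet{lwz}.
\begin{itemize}
\item The concavity threshold is $\bar\lambda=\min_i\alpha_i/\rho_i$. Every $P_i$ is concave in $s_i$ exactly when $\lambda_1\le\bar\lambda$.
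\item The jump point $\lambda^*\in(0,\bar\lambda)$ and the vector $k>0$ are determined by
\[
k_i=\frac{\lambda^*}{2\alpha_i-\lambda^*\rho_i},\qquad\sum_i\rho_ik_i=1 .
\]
\item The jump bounds are $c_1=\max_ib_i/k_i$ and $c_2=\min_iB_i/k_i$. Thus $b\le ck\le B$ exactly when $c_1\le c\le c_2$.
\end{itemize}

\begin{theorem}[Uniqueness]\label{thm:uniq}
The game $\Gamma$ falls into one of four cases.
\begin{enumerate}
\item If $\lambda_1<\lambda^*$, the NE is unique.
\item If $\lambda_1=\lambda^*>\lambda_2$, the NE is unique if and only if $c_1\ge c_2$. For $c_1\le c_2$, the NEs are the profiles $(ck,0,\dots,0)$ with $c\in[c_1,c_2]$.
\item If $\lambda_1=\lambda_2\ge\lambda^*$, the NE is not unique.
\item If $\lambda_1>\max\{\lambda^*,\lambda_2\}$, there is exactly one front-loaded NE, and it is the only maximizer of $\Phi$. For $T\ge2$, there is a number $\ls\in[\lambda^*,\lambda_1)$, independent of $\lambda_2$, such that
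\[
\text{the NE is unique}\quad\Longleftrightarrow\quad\lambda_2<\ls .
\]
It is given by \eqref{eq:sharp} below and has these properties:
\begin{enumerate}
\item $\ls=\lambda^*$ if $c_1\le c_2$ and $\lambda_1\le\bar\lambda$;
\item $\ls>\lambda^*$ if $c_1>c_2$;
\item $\ls=\max\{\lambda^*,\lambda_1/m\}$ if all clients have the same $\rho_i,\alpha_i,b_i,B_i$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:mainproof}.\end{proof}

\begin{remark}[The stationary theorem]
For $T=1$ and $[b_i,B_i]=[q_i,Q_i]$, the game $\Gamma$ is the stationary game of \citet{lwz}. Then $\lambda_2=0$ and every profile is front-loaded, so Theorem~\ref{thm:uniq} reduces to their uniqueness theorem. Part~(1) is the usual consequence of a strictly concave potential. The new content is the range $T\ge2$, $\lambda_1\ge\lambda^*$.
\end{remark}

\subsection{Discounted and Constant Schedules}

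\begin{corollary}[Discounting]\label{cor:disc}
Let $T\ge2$ and $\lambda_t=\lambda\gamma_t$, where $1=\gamma_1>\gamma_2\ge\dots\ge\gamma_T>0$.
\begin{enumerate}
\item The NE is unique for $\lambda\in(0,\lambda^*)\cup(\lambda^*,\lambda^*/\gamma_2)$.
\item If $c_1<c_2$, uniqueness fails for every other $\lambda\in(0,\bar\lambda]$.
\item If $c_1\le c_2$ and $\lambda>\lambda^*$, the front-loaded NE has $s^t=0$ for all $t\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}See Section~\ref{sec:mainproof}.\end{proof}

\begin{theorem}[All NEs for a constant schedule]\label{thm:flat}
Let $T\ge2$ and $\lambda_t=\lambda$ for all $t$. Let $\mathcal Y$ be the set of NEs of the one-round game with the same budgets and factor $\lambda$. For $\lambda\ne\lambda^*$, write $\mathcal Y=\{Y\}$.
\begin{enumerate}
\item If $\lambda<\lambda^*$, the only NE is $s^t=Y/T$, $t\in[T]$.
\item If $\lambda=\lambda^*$, the NEs are the nonnegative profiles $s^t=Y/T+\theta_tk$ with $Y\in\mathcal Y$ and $\sum_t\theta_t=0$.
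\item If $\lambda>\lambda^*$, the system
\[
D_i=\min\Big\{Y_i,\ \frac{\lambda}{2\alpha_i}\Big(\rho_iD_i+\sum_j\rho_jD_j\Big)\Big\},\qquad i\in[m],
\]
has exactly one nonzero solution $D\ge0$. For nonempty $A\subseteq[T]$, put
\begin{equation}\label{eq:sA}
s_A^t=\frac{Y-D}{T}+\frac{\mathbf 1_{\{t\in A\}}}{|A|}\,D .
\end{equation}
\begin{enumerate}
\item If $\lambda\le\bar\lambda$, the NEs are exactly the $2^T-1$ distinct profiles $s_A$.
\item If $\lambda>\bar\lambda$, the NEs are exactly the $T$ profiles $s_A$ with $|A|=1$.
\end{enumerate}
The profiles with $|A|=1$ maximize $\Phi$. The others are not local maximizers.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:flatproof}.\end{proof}

\begin{remark}[Consequences for the server]
Under a constant schedule, the stationary theory correctly predicts each client's total effort. Above $\lambda^*$, however, the evenly spread profile $s_{[T]}$ is not a local maximizer of the potential. When $c_1<c_2$, discounting gives uniqueness on an interval above $\lambda^*$, but all training then takes place in the first round.
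\end{remark}

\subsection{Identifying the Threshold by Best Responses}

Let $T\ge2$ and $\lambda_1>\max\{\lambda^*,\lambda_2\}$. For $0<\mu\le\lambda_1$, let $\Gamma_\mu$ be the game in which $\lambda_2$ is replaced by $\mu$. We allow $\mu<\lambda_3$ and do not relabel the rounds. For $u\in\R^T$, write $\hat u=(u^1,u^3,\dots,u^T)$. The following is the sequential best-response algorithm with a particular starting point and tie-breaking rule.

\begin{algo}[for $\Gamma_\mu$ with $\mu<\lambda_1$]\label{alg}
Initially, each client $i$ uses effort $B_i$ in round~2 and zero elsewhere. In every sweep, clients $1,\dots,m$ switch in turn to a best response. Among the best responses $u$ with $\hat u$ nonincreasing, a client takes the one with the largest effort in round~2 and, subject to that, the smallest total effort.
\end{algo}

\begin{theorem}[Best-response test]\label{thm:test}
For every $\mu\in(0,\lambda_1)$, Algorithm~\ref{alg} is well defined and converges to an NE $\sigma(\mu)$ of $\Gamma_\mu$. Moreover,
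\begin{equation}\label{eq:sharp}
\ls=\min\big\{\mu\in(0,\lambda_1):\ \sigma_i^2(\mu)>\sigma_i^1(\mu)\text{ for some }i\big\}.
\end{equation}
The game $\Gamma$ has a unique NE if and only if the algorithm, run with $\mu=\lambda_2$, reaches a profile with $s^2\le s^1$ after finitely many sweeps.
\end{theorem}
\begin{proof}See Section~\ref{sec:mainproof}.\end{proof}

\section{Worked Examples}\label{sec:ex}

\begin{example}[Two clients with unequal budgets]
Let $m=T=2$, $\rho_i=1/2$, $\alpha_i=1$ and $b=B=(1,2)$. Then $\lambda^*=4/3$, $\bar\lambda=2$ and $c_1=2>c_2=1$.

For $\lambda_1=\lambda_2=3/2$ we find $D=(1,3/2)$. The three NEs $(s^1,s^2)$ are
\[
\big((1,\tfrac74),(0,\tfrac14)\big),\qquad
\big((0,\tfrac14),(1,\tfrac74)\big),\qquad
\big((\tfrac12,1),(\tfrac12,1)\big).
\]

Now take $\lambda_1=2$ and $\lambda_2=\mu\in[4/3,8/5]$, and put $u_i=s_i^1$. The best response of client $i$ to client $j$ is the projection onto $[0,B_i]$ of
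\[
L_i(u_j)=B_i+\frac{(2+\mu)u_j-\mu B_j}{4-2\mu}.
\]
Hence $u=B$ is an NE, and any other NE has $u<B$. Since $L_2\ge0$ on $[0,1]$, such an NE satisfies $u_1=(L_1\circ L_2(u_1))_+$. The map $L_1\circ L_2$ has slope greater than one, and its value at zero is $(3\mu^2-26\mu+32)/(4-2\mu)^2$. A second NE exists exactly when this value is nonpositive. Therefore $\ls=(13-\sqrt{73})/3\approx1.485$.
\end{example}

\begin{example}[A large population]
The experiment of \citet{lwz} with $m=1000$ and $T=200$ has $\lambda^*\approx2.904$, $\bar\lambda\ge1000$ and $c_1<c_2$. Give those clients the budgets $b_i=Tq_i$ and $B_i=TQ_i$. At the constant factor $2.91$ used there, $\Gamma$ has exactly $2^{200}-1$ NEs. With the discount $\gamma_t=1/\sqrt t$ suggested there and $\lambda\le\bar\lambda$, the NE is unique exactly when $\lambda\ne\lambda^*$ and $\lambda<\sqrt2\,\lambda^*\approx4.107$.
\end{example}

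\section{Technical Proofs}\label{sec:proofs}

We begin with the first-order conditions and prove that they have essentially one front-loaded solution. We then show that best responses are monotone in a suitable order and compare every NE with the limit of Algorithm~\ref{alg}. The constant schedule is treated last.

\subsection{First-Order Conditions}

Define the matrix $G$ by $G_{ij}=\rho_j(1+\delta_{ij})/(2\alpha_i)$. Its entries are positive and $\lambda^*Gk=k$. By the Perron--Frobenius theorem, its spectral radius is $1/\lambda^*$ and its nonnegative eigenvectors are multiples of $k$. It is self-adjoint for $\langle y,y'\rangle_*=\sum_i\rho_i\alpha_iy_iy_i'$, and
\begin{equation}\label{eq:quad}
\Phi(s)=\sum_t\langle s^t,\lambda_tGs^t-s^t\rangle_* .
\end{equation}
Suppose that two rounds have the same factor $\lambda$ and the same effort vector $y>0$. For small $\varepsilon$, it is feasible to replace these two vectors by $y+\varepsilon k$ and $y-\varepsilon k$. This changes $\Phi$ by
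\begin{equation}\label{eq:split}
2\varepsilon^2(\lambda/\lambda^*-1)\langle k,k\rangle_* .
\end{equation}

For a fixed client $i$, put $g=G_{ii}=\rho_i/\alpha_i$ and $z^t=\sum_{j\ne i}G_{ij}s_j^t$. Then
\begin{equation}\label{eq:f}
\frac{P_i(u,s_{-i})}{2\alpha_i}=\sum_tf_t(u^t),\qquad
f_t(a)=\lambda_tz^ta-\tfrac12(1-g\lambda_t)a^2,
\end{equation}
and $f_t'(s_i^t)=\lambda_t(Gs^t)_i-s_i^t$. Let $Y=\sum_ts^t$. We call $s\in\cS$ \emph{critical} if there is $\nu\in\R^m$ such that
\begin{gather}
s^t=(\lambda_tGs^t+\nu)_+\quad\text{for all }t,\label{eq:kkt}\\
\nu_i>0\Rightarrow Y_i=b_i,\qquad\nu_i<0\Rightarrow Y_i=B_i.\label{eq:slack}
\end{gather}
These are the clients' Karush--Kuhn--Tucker conditions. The constraints are linear, so every NE is critical. The converse holds when $\lambda_1\le\bar\lambda$.

Put $V=\sum_t\lambda_tGs^t$. If $s\in\cS$ satisfies \eqref{eq:kkt}, then $Y_i-V_i$ has the same sign as $\nu_i$, because $Gs^t\ge0$ and $Y_i>0$. In that case \eqref{eq:slack} is equivalent to
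\begin{equation}\label{eq:clip}
Y=\min\{B,\max\{b,V\}\}.
\end{equation}

\begin{lemma}\label{lem:sub}
Let $s$ be critical, and let $\lambda_t\le\lambda^*$ and $\lambda_t<\lambda_1$. If $s^t\not\le s^1$, then $\lambda_t=\lambda^*$, $s^1=0$, and $s^t$ is a multiple of $k$. The ordering of the other factors is not needed.
\end{lemma}
\begin{proof}
Let $c=\max_j(s_j^t-s_j^1)/k_j>0$ be attained at $i$. Then $s_i^t>0$, and \eqref{eq:kkt} gives
\[
ck_i\le\lambda_t\big(G(s^t-s^1)\big)_i-(\lambda_1-\lambda_t)(Gs^1)_i\le c\lambda_t(Gk)_i\le ck_i .
\]
Equality holds throughout. The claims follow since $G$ has positive entries.
\end{proof}

Given a critical profile $s$ with multiplier $\nu$, iterate the increasing map $y\mapsto(\lambda_tGy+\nu)_+$ from $0$. The iterates increase and stay below every $y\ge0$ with $y\ge\lambda_tGy+\nu$, in particular below $s^t$. Their limit $\ell^t$ is the least such $y$, and
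\begin{equation}\label{eq:ell}
\ell^t=(\lambda_tG\ell^t+\nu)_+,\qquad\ell^t\le s^t,\qquad\ell^1\ge\ell^2\ge\dots\ge\ell^T .
\end{equation}

\begin{lemma}\label{lem:least}
Let $s$ be critical.
\begin{enumerate}
\item If $\lambda_1G_{ii}>1$, then $\ell_i^t=0$ for all $t$.
\item If $\lambda_1>\lambda_2$ and $s^t\le s^1$ for all $t$, then $s$ is front-loaded.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $y$ be $\ell^1$ with its $i$th coordinate set to zero. Then $\lambda_1(Gy)_i+\nu_i\le(1-\lambda_1G_{ii})\ell_i^1\le0$, and $\lambda_1(Gy)_j+\nu_j\le y_j$ for $j\ne i$. Minimality gives $\ell^1\le y$, so $\ell_i^1=0$.

(2) Note that $s^1>0$. Fix $t\ge2$ and put $d=s^1-s^t\ge0$ and $e=s^t-\ell^t\ge0$. By \eqref{eq:kkt} and \eqref{eq:ell}, $e\le\lambda_tGe$. If $e_i>0$, then $s_i^t>0$, so
\[
d_i=\lambda_1(Gs^1)_i-\lambda_t(Gs^t)_i>\lambda_t(Gd)_i\ge0 .
\]
Suppose that $e\ne0$, and let $\kappa=\max\{e_j/d_j:e_j>0\}$ be attained at $i$. Then $e\le\kappa d$, whence $e_i\le\kappa\lambda_t(Gd)_i<\kappa d_i$, a contradiction. Thus $s^t=\ell^t$ for $t\ge2$, and \eqref{eq:ell} applies.
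\end{proof}

\subsection{Helmert Coordinates and Front-Loaded Profiles}

For $u\in\R^N$, define
\[
\Sigma_nu=\sum_{t\le n}u^t,\qquad H_nu=\Sigma_nu-nu^{n+1}\quad(n<N),\qquad H_Nu=\Sigma_Nu .
\]
The vectors representing $H_1,\dots,H_N$ are orthogonal. Their squared lengths are $\pi_n=n(n+1)$ for $n<N$ and $\pi_N=N$. Hence
\begin{equation}\label{eq:parseval}
u\cdot v=\sum_n\frac{H_nu\,H_nv}{\pi_n},\qquad
\Sigma_nu=n\sum_{j\ge n}\frac{H_ju}{\pi_j},
\end{equation}
where the second identity is the first with $v$ the indicator of $[n]$. We write $u\hle v$ if $H_nu\le H_nv$ for all $n$. Every nonnegative nonincreasing vector satisfies $u\hge0$.

\begin{lemma}\label{lem:helmert}
Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N)$ with $\omega_1>\omega_2\ge\dots\ge\omega_{N+1}=0$.
\begin{enumerate}
\item If $u\hge0$, then $\Sigma_nu\ge\frac nNH_Nu\ge0$ for all $n$.
\item If $u\hge0$ and $u\ne0$, then $H_n(\Omega u)>0$ for all $n$.
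\item If $v$ is nonincreasing and $u^t=(v^t+\eta)_+$ for some $\eta\in\R$, then
\[
H_nu=\min\{\Sigma_{n+1}u,\ H_nv\}\qquad\text{for }n<N .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from \eqref{eq:parseval}, which also gives $\Sigma_1u>0$ in the setting of (2). Summation by parts then yields
\[
H_n(\Omega u)=\omega_{n+1}H_nu+\sum_{t\le n}(\omega_t-\omega_{t+1})\Sigma_tu\ge(\omega_1-\omega_2)\Sigma_1u>0 .
\]
For (3), we have $\Sigma_{n+1}u-H_nu=(n+1)u^{n+1}\ge0$. Also $u^t-u^{n+1}\le v^t-v^{n+1}$ for $t\le n$, with equality if $u^{n+1}>0$. So both upper bounds hold and one of them is attained.
\end{proof}

\begin{lemma}\label{lem:front}
Let $\lambda_1>\lambda_2$. Every front-loaded critical profile $s$ satisfies $H_ns_i>0$ for all $n$ and $i$. If $s\ne s'$ are two such profiles, then $\lambda_1=\lambda^*$ and both have the form $(ck,0,\dots,0)$.
\end{lemma}
\begin{proof}
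Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_T)$, and put $v_i(w)=\sum_jG_{ij}\Lambda w_j$ for any array $w$. By Lemma~\ref{lem:helmert}(2),
\begin{equation}\label{eq:pos}
w\ne0\text{ and }w_j\hge0\text{ for all }j\quad\Longrightarrow\quad H_nv_i(w)>0\text{ for all }n,i .
\end{equation}
The vector $v_i(s)$ is nonincreasing. Thus \eqref{eq:kkt} and Lemma~\ref{lem:helmert}(3) give
\begin{equation}\label{eq:Hs}
H_ns_i=\min\{\Sigma_{n+1}s_i,\ H_nv_i(s)\}>0\quad(n<T),\qquad H_Ts_i=Y_i>0 .
\end{equation}

Exchanging $s$ and $s'$ if necessary, we may assume that $\kappa=\max_{n,i}H_ns_i'/H_ns_i>1$. Put $w=\kappa s-s'$, so that $w_j\hge0$ for all $j$. Consider a client with $H_Tw_i=0$, that is, $Y_i'=\kappa Y_i$. Then $Y_i'>b_i$ and $Y_i<B_i$, so \eqref{eq:clip} gives
\[
Y_i'\le H_Tv_i(s')\le\kappa H_Tv_i(s)\le\kappa Y_i=Y_i' .
\]
With $\nu$ the multiplier of $s$, we conclude that
\begin{equation}\label{eq:tight}
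H_Tw_i=0\quad\Longrightarrow\quad H_Tv_i(w)=0\text{ and }\nu_i=0 .
\end{equation}

Suppose that $w\ne0$. By \eqref{eq:pos} and \eqref{eq:tight}, $H_Tw_i>0$ for all $i$. For $n<T$, both $\Sigma_{n+1}w_i$ and $H_nv_i(w)$ are then positive, so \eqref{eq:Hs} gives $H_ns_i'<\kappa H_ns_i$. No ratio equals $\kappa$, which is a contradiction.

Hence $s'=\kappa s$, and \eqref{eq:tight} gives $\nu=0$. So $s^t=\lambda_tGs^t$ for all $t$. Since $s^1\ne0$, we obtain $\lambda_1=\lambda^*$ and $s^1=ck$. For $t\ge2$, the inequality $\lambda_t<\lambda^*$ forces $s^t=0$.
\end{proof}

\subsection{Monotonicity of Best Responses}

In this subsection $T\ge2$ and $\lambda_1>\lambda_2$. Payoffs need not be concave. We first study how one client, with $g=G_{ii}$, divides an amount $R\ge0$ among the rounds other than round~2. Put $N=T-1$ and $\Omega=\operatorname{diag}(\lambda_1,\lambda_3,\dots,\lambda_T)$. For nonincreasing $\zeta\in\R_+^N$, let
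\[
W(R,\zeta)=\max\Big\{\Omega u\cdot\big(\zeta+\tfrac g2u\big)-\tfrac12u\cdot u\ :\ u\in\R_+^N,\ H_Nu=R\Big\}.
\]
This function is continuous.

\begin{lemma}\label{lem:W}
This problem has exactly one nonincreasing maximizer $U(R,\zeta)$. For nonincreasing $\zeta\hle\zeta'$ in $\R_+^N$:
\begin{enumerate}
\item $U(R,\zeta)\hle U(R',\zeta')$ whenever $R\le R'$;
\item $W(R,\zeta')-W(R,\zeta)$ is nondecreasing in $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonincreasing maximizer exists by \eqref{eq:rearr}. Let $u,u'$ be any such maximizers for $(R,\zeta)$ and $(R',\zeta')$. We show that $u\hle u'$, which proves both uniqueness and (1). This is clear if $R=0$, so let $R>0$.

The first-order conditions read $u^t=(v^t+\eta)_+$, where $v=\Omega(\zeta+gu)$ is nonincreasing. The same holds for $u'$ with $v'=\Omega(\zeta'+gu')$ and its own multiplier. By Lemma~\ref{lem:helmert}, all $H_nu'$ are positive. Suppose that $\kappa=\max_nH_nu/H_nu'>1$, and put $w=\kappa u'-u\hge0$. Then $H_Nw=\kappa R'-R>0$, so all $\Sigma_nw$ are positive. By Lemma~\ref{lem:helmert}(2), all Helmert coordinates of
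\[
\kappa v'-v=\Omega(\kappa\zeta'-\zeta+gw)
\]
are positive too. Lemma~\ref{lem:helmert}(3) now gives $H_nu<\kappa H_nu'$ for every $n$, a contradiction.

For (2), put $\zeta_\theta=\zeta+\theta(\zeta'-\zeta)$. The function $\theta\mapsto W(R,\zeta_\theta)$ is a maximum of affine functions with bounded slopes. It is therefore convex and Lipschitz, and the slope of any maximizing affine function is a subgradient. Thus
\[
W(R,\zeta')-W(R,\zeta)=\int_0^1\Omega U(R,\zeta_\theta)\cdot(\zeta'-\zeta)\,d\theta .
\]
The integrand is nondecreasing in $R$ by (1), Lemma~\ref{lem:helmert}(2) and \eqref{eq:parseval}.
\end{proof}

Let $\cD$ be the set of $s\in\cS$ for which every $\hat s_i$ is nonincreasing. We order strategies by
\[
u\preceq v\quad\Longleftrightarrow\quad u^2\le v^2\ \text{ and }\ \hat v\hle\hat u ,
\]
and profiles client by client. By Lemma~\ref{lem:helmert}(1),
\begin{equation}\label{eq:order}
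w\preceq s\quad\Longrightarrow\quad w^2\le s^2\ \text{ and }\ w^1\ge s^1 .
\end{equation}
The initial profile of Algorithm~\ref{alg} is the greatest element of $\cD$.

Fix $s\in\cD$ and a client $i$ in $\Gamma_\mu$. In the notation of \eqref{eq:f}, finding a best response amounts to maximizing
\[
F(a,R)=f_2(a)+W(R,\hat z)\quad\text{on}\quad\mathcal L=\{(a,R)\in\R_+^2:b_i\le a+R\le B_i\}.
\]
Order $\mathcal L$ by increasing $a$ and decreasing $R$. It is closed under the corresponding coordinatewise operations $\vee$ and $\wedge$. Since $F$ is separable,
\begin{equation}\label{eq:modular}
F(p\vee q)+F(p\wedge q)=F(p)+F(q).
\end{equation}
The maximizers therefore form a compact sublattice, which has a greatest element $(a,R)$. The strategy $u$ with $u^2=a$ and $\hat u=U(R,\hat z)$ is the one selected by Algorithm~\ref{alg}. We denote it by $\beta_i^\mu(s_{-i})$.

We say that client $i$ is \emph{anchored} at a profile $w$ if it gains nothing from any deviation $u\in\cS_i$ with $u^2\le w_i^2$. A client who plays a best response is anchored.

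\begin{lemma}\label{lem:compare}
Let $w,s\in\cD$ with $w_j\preceq s_j$ for $j\ne i$, and let $0<\mu'\le\mu<\lambda_1$. If client $i$ is anchored at $w$ in $\Gamma_{\mu'}$, then $w_i\preceq\beta_i^\mu(s_{-i})$.
\end{lemma}
\begin{proof}
Let $F$ and $F_0$ be the reduced payoffs for $(\mu,s_{-i})$ and $(\mu',w_{-i})$. Let $\zeta\hle\zeta_0$ be the corresponding vectors $\hat z$. By \eqref{eq:f} and Lemma~\ref{lem:W}(2), $F-F_0$ is nondecreasing on $\mathcal L$. Let $p=(w_i^2,R_0)$ with $R_0=\sum_{t\ne2}w_i^t$, and let $q=(a,R)$ be the greatest maximizer of $F$.

Since $i$ is anchored, $\hat w_i=U(R_0,\zeta_0)$ and $F_0(p)\ge F_0(p\wedge q)$. By \eqref{eq:modular},
\[
F(p\vee q)-F(q)=F(p)-F(p\wedge q)\ge F_0(p)-F_0(p\wedge q)\ge0 .
\]
So $p\vee q=q$, that is, $w_i^2\le a$ and $R\le R_0$. Finally, $U(R,\zeta)\hle U(R_0,\zeta_0)$ by Lemma~\ref{lem:W}(1).
\end{proof}

\begin{lemma}\label{lem:limit}
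The iterates of Algorithm~\ref{alg} decrease for $\preceq$ and converge to an NE $\sigma(\mu)\in\cD$ of $\Gamma_\mu$. If $\mu'\le\mu$ and all clients are anchored at $w\in\cD$ in $\Gamma_{\mu'}$, then $w\preceq\sigma(\mu)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $\mu'=\mu$ and $w_i=\beta_i^\mu(w_{-i})$. It shows that $\beta_i^\mu$ preserves $\preceq$. The algorithm starts at the greatest element of $\cD$, so its iterates decrease by induction. The coordinates $s_i^2$ and $H_n\hat s_i$ are monotone and bounded, so the iterates converge. The best-response inequalities pass to the limit, which is therefore an NE. A second induction with Lemma~\ref{lem:compare} shows that $w$ lies below every iterate.
\end{proof}

An NE need not belong to $\cD$. The next lemma handles this by moving into round~2 all effort in excess of $\ell^t$ from the later rounds.

\begin{lemma}\label{lem:merge}
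Let $s$ be an NE of $\Gamma$, and define
\[
w^1=s^1,\qquad w^2=\ell^2+\sum_{t\ge2}(s^t-\ell^t),\qquad w^t=\ell^t\quad(t\ge3).
\]
Then $w\in\cD$, $w^2\ge s^t$ for all $t\ge2$, and every client is anchored at $w$ in $\Gamma$.
\end{lemma}
\begin{proof}
The profiles $w$ and $s$ have the same totals $Y$, and the first two claims follow from \eqref{eq:ell}.

\step{1}{An inequality for round 2}
For $t\ge2$, put $\xi^t=\lambda_tG\ell^t+\nu\le\xi^2$ and $\delta^t=\lambda_tG(s^t-\ell^t)\ge0$. Convexity of $(\cdot)_+$ gives
\[
s^t-\ell^t=(\xi^t+\delta^t)_+-(\xi^t)_+
\le\Big(\xi^2+\sum_{\tau=2}^{t}\delta^\tau\Big)_+-\Big(\xi^2+\sum_{\tau=2}^{t-1}\delta^\tau\Big)_+ .
\]
Summing over $t\ge2$, and using $\ell^2=(\xi^2)_+$ and $\lambda_t\le\lambda_2$, we get
\begin{equation}\label{eq:w2}
w^2\le\Big(\xi^2+\sum_{t\ge2}\delta^t\Big)_+\le(\lambda_2Gw^2+\nu)_+ .
\end{equation}
Fix a client $i$ and $u\in\cS_i$ with $u^2\le E:=w_i^2$. Let $f_t$ and $\tilde f_t$ be the functions \eqref{eq:f} against $s_{-i}$ and $w_{-i}$. By \eqref{eq:kkt} and \eqref{eq:w2},
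\begin{equation}\label{eq:marg}
s_i^t\big(f_t'(s_i^t)+\nu_i\big)=0,\qquad E\big(\tilde f_2'(E)+\nu_i\big)\ge0 .
\end{equation}

\step{2}{The case $g\lambda_1\le1$}
Each function $a\mapsto\tilde f_t(a)+\nu_ia$ is concave. For $t\ne2$, it is maximized on $\R_+$ at $w_i^t$, by \eqref{eq:kkt} and \eqref{eq:ell}. For $t=2$, it is maximized on $[0,E]$ at $E$, by \eqref{eq:marg}. Together with \eqref{eq:slack}, this gives
\[
\sum_t\big(\tilde f_t(u^t)-\tilde f_t(w_i^t)\big)\le\nu_i\Big(Y_i-\sum_tu^t\Big)\le0 .
\]

\step{3}{The case $g\lambda_1>1$}
By Lemma~\ref{lem:least}(1), $w_i=(s_i^1,E,0,\dots,0)$ and $E=\sum_{t\ge2}s_i^t$. Write $u^2=\theta E$ with $\theta\in[0,1]$, and define
\[
v^1=u^1,\qquad v^2=\theta s_i^2,\qquad v^t=\theta s_i^t+u^t\quad(t\ge3).
\]
Then $v$ has the same total as $u$, so $v\in\cS_i$. We show that $v$ gains at least as much at $s$ as $u$ gains at $w$.

First consider $\phi(x)=\tilde f_2(xE)-\sum_{t\ge2}f_t(xs_i^t)$. Since $\lambda_2w^2\ge\lambda_ts^t$ for $t\ge2$, we have
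\[
\phi'(0)=\sum_{t\ge2}s_i^t\big(\tilde f_2'(0)-f_t'(0)\big)\ge0 .
\]
By \eqref{eq:marg}, $\phi'(1)=E(\tilde f_2'(E)+\nu_i)\ge0$. As $\phi'$ is affine, $\phi(\theta)\le\phi(1)$. In other words,
\begin{equation}\label{eq:loss}
\tilde f_2(u^2)-\tilde f_2(E)\le\sum_{t\ge2}\big(f_t(\theta s_i^t)-f_t(s_i^t)\big).
\end{equation}

Next let $t\ge3$. We have $\tilde f_t'(0)\le f_t'(0)$ because $\ell^t\le s^t$, and $\tilde f_t'(0)\le-\nu_i$ because $\ell_i^t=0$. By \eqref{eq:marg}, $f_t'(s_i^t)$ equals $f_t'(0)$ or $-\nu_i$. Since $f_t'$ is affine, it follows that $\tilde f_t'(0)\le f_t'(\theta s_i^t)$. The quadratics $f_t$ and $\tilde f_t$ have the same second derivative, so
\begin{equation}\label{eq:gain}
\tilde f_t(u^t)-\tilde f_t(0)\le f_t(v^t)-f_t(\theta s_i^t).
\end{equation}

Adding \eqref{eq:loss} and \eqref{eq:gain}, and using $\tilde f_1=f_1$, we obtain
\[
\sum_t\big(\tilde f_t(u^t)-\tilde f_t(w_i^t)\big)\le\sum_t\big(f_t(v^t)-f_t(s_i^t)\big).
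\]
The right side is nonpositive because $s$ is an NE.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:uniq} and~\ref{thm:test} and Corollary~\ref{cor:disc}}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:uniq}]
The first two steps treat the statements that do not involve $\ls$. The remaining steps show that the set in \eqref{eq:sharp} is an interval $[\ls,\lambda_1)$ and that it characterizes nonuniqueness.

\step{1}{Parts (1)--(3)}
If $\lambda_1<\lambda^*$, then $\Phi$ is strictly concave by \eqref{eq:quad}. Every NE satisfies the first-order condition for maximizing $\Phi$ on the product set $\cS$. This proves (1).

Let $\lambda_1=\lambda^*>\lambda_2$. Every NE is front-loaded by Lemmas~\ref{lem:sub} and~\ref{lem:least}(2). The profile $(ck,0,\dots,0)$ is feasible exactly when $c_1\le c\le c_2$. It is then critical with $\nu=0$, and it is an NE because $\lambda^*<\bar\lambda$. Lemma~\ref{lem:front} now gives (2).

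Let $\lambda_1=\lambda_2\ge\lambda^*$, and take a front-loaded maximizer $s$ of $\Phi$. If $s^1\ne s^2$, exchanging these rounds gives another maximizer. Otherwise $s^1=s^2>0$, and \eqref{eq:split} gives a different profile with at least the same potential. This proves (3).

\step{2}{The front-loaded NE}
From now on, $\lambda_1>\max\{\lambda^*,\lambda_2\}$. By Lemmas~\ref{lem:sort} and~\ref{lem:least}(2), every maximizer of $\Phi$ is front-loaded. By Lemma~\ref{lem:front}, there is at most one front-loaded critical profile. This proves the first assertion of (4).

\step{3}{A criterion for nonuniqueness}
Let $T\ge2$ and
\[
M=\{\mu\in(0,\lambda_1):\sigma^2(\mu)\not\le\sigma^1(\mu)\}.
\]
This set does not depend on $\lambda_2$. If $\mu'\le\mu<\lambda_1$, then $\sigma(\mu')\preceq\sigma(\mu)$ by Lemma~\ref{lem:limit}. So $\mu'\in M$ implies $\mu\in M$, by \eqref{eq:order}. Lemma~\ref{lem:sub} gives $M\subseteq[\lambda^*,\lambda_1)$.

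We claim that $\Gamma$ has several NEs if and only if $\lambda_2\in M$. If $\lambda_2\in M$, then $\sigma(\lambda_2)$ is an NE different from the front-loaded one. Conversely, if there are several NEs, then one of them, say $s$, is not front-loaded. By Lemma~\ref{lem:least}(2), $s_i^t>s_i^1$ for some $i$ and $t$. Take $w$ from Lemma~\ref{lem:merge}. Lemma~\ref{lem:limit} gives $w\preceq\sigma(\lambda_2)$, so
\[
\sigma_i^2(\lambda_2)\ge w_i^2\ge s_i^t>s_i^1=w_i^1\ge\sigma_i^1(\lambda_2).
\]

\step{4}{The set $M$ is nonempty}
Let $\Phi_\mu$ be the potential of $\Gamma_\mu$, and let $C=\{s\in\cS:s^2\ge s^1\}$. Exchanging the first two rounds of a front-loaded maximizer shows that $C$ contains a maximizer of $\Phi_{\lambda_1}$ on $\cS$. Take $\mu_r\uparrow\lambda_1$ with $\lambda_3<\mu_r<\lambda_1$, and let $s(r)$ maximize $\Phi_{\mu_r}$ on $C$. Along a subsequence, $s(r)$ tends to some $s\in C$. This limit maximizes $\Phi_{\lambda_1}$ on $C$, and hence on $\cS$.

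By Lemma~\ref{lem:sort} and the definition of $C$, $s^2\ge s^t$ for all $t$, so $s^2>0$. By \eqref{eq:split}, $s^1\ne s^2$. Then \eqref{eq:kkt} gives
\[
s^1=\big(s^2-\lambda_1G(s^2-s^1)\big)_+<s^2 .
\]
Since $m\ge2$, every client faces $z^2>z^1$ at $s$.

Now consider a client $i$ facing $s_{-i}(r)$ in $\Gamma_{\mu_r}$, and a strategy $u$ with $u^1>u^2$. Exchanging these two entries increases \eqref{eq:f} by
\[
(u^1-u^2)\Big(\mu_rz^2-\lambda_1z^1-\frac g2(\lambda_1-\mu_r)(u^1+u^2)\Big).
\]
For large $r$ the second factor is positive, for all $i$ and $u$. Every best response to $s(r)$ then keeps the profile in $C$. It cannot be profitable, since $s(r)$ maximizes the potential on $C$. So $s(r)$ is an NE of $\Gamma_{\mu_r}$, and it is not front-loaded for large $r$. Step~3, applied with $\lambda_2=\mu_r$, gives $\mu_r\in M$.

\step{5}{The infimum is attained}
Put $\ls=\inf M\in[\lambda^*,\lambda_1)$, and take $\mu_r\in M$ tending to $\ls$. Along a subsequence, $\sigma(\mu_r)$ tends to an NE $s\in\cD$ of $\Gamma_{\ls}$ with $s_i^2\ge s_i^1$ for some $i$. Suppose that $s^2\le s^1$. Since $s\in\cD$, this implies $s^1>0$, so $s_i^2=s_i^1>0$. Then \eqref{eq:kkt} gives $\ls(Gs^2)_i=\lambda_1(Gs^1)_i$, which is impossible. Thus $s^2\not\le s^1$. As $s\preceq\sigma(\ls)$ by Lemma~\ref{lem:limit}, we get $\ls\in M$. Hence $M=[\ls,\lambda_1)$, which proves the equivalence in (4) and formula \eqref{eq:sharp}.

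\step{6}{Properties (a)--(c)}
Under the hypotheses of (a), the profile $(0,c_1k,0,\dots,0)\in\cD$ is critical for $\Gamma_{\lambda^*}$ with $\nu=0$, and hence is an NE. By Lemma~\ref{lem:limit}, $\lambda^*\in M$.

For (b), suppose that $\lambda^*\in M$. Lemma~\ref{lem:sub} and $\sigma(\lambda^*)\in\cD$ show that $\sigma(\lambda^*)=(0,ck,0,\dots,0)$. Feasibility then gives $c_1\le c_2$.

For (c), drop the client index from the parameters. We have $k=(1,\dots,1)$, $c_1\le c_2$, $\bar\lambda=m\alpha$ and $\lambda^*=2m\alpha/(m+1)>\alpha$. If $\lambda_1\le m\alpha$, the claim follows from (a). Let $\lambda_1>m\alpha$ and $\mu\in[\lambda^*,\lambda_1)$. Against the initial profile of Algorithm~\ref{alg}, the value $W(R,0)=\frac12(g\lambda_1-1)R^2$ is strictly increasing, so a best response has $a+R=B$. The function $R\mapsto F(B-R,R)$ is a polynomial of degree at most two, with derivative $(1-\mu/\lambda^*)B\le0$ at zero. Its maximum on $[0,B]$ is thus attained at an endpoint. The payoffs at $R=0$ and $R=B$ are $(\mu-\alpha)B^2$ and $(\lambda_1/m-\alpha)B^2$.

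If $\mu\ge\lambda_1/m$, the initial profile is an NE, so $\mu\in M$. Otherwise the polynomial is strictly convex, and every best response has $a=0$. Lemma~\ref{lem:compare}, with $w=\sigma(\mu)$ and $s$ the initial profile, gives $\sigma^2(\mu)=0$. So $\mu\notin M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Convergence is Lemma~\ref{lem:limit}, and \eqref{eq:sharp} was proved in Step~5. If an iterate has $s^2\le s^1$, then so does the limit by \eqref{eq:order}, and Step~3 gives uniqueness. Conversely, if the NE is unique, then $\sigma=\sigma(\lambda_2)$ is front-loaded. By Lemma~\ref{lem:front}, $\sigma_i^1-\sigma_i^2=H_1\sigma_i>0$ for all $i$. These strict inequalities already hold after finitely many sweeps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Parts (1) and (2) follow from Theorem~\ref{thm:uniq} with $\lambda_1=\lambda$ and $\lambda_2=\lambda\gamma_2$. For (3), iterate $y\mapsto\min\{B,\lambda Gy\}$ from $c_1k$. The iterates increase to a fixed point $y\ge b$. The profile $(y,0,\dots,0)$ is front-loaded and critical, with $\nu=y-\lambda Gy\le0$. By Lemma~\ref{lem:front}, it is the front-loaded NE.
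\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}\label{sec:flatproof}

\begin{lemma}\label{lem:sat}
Let $y>0$, and consider the nonzero solutions $d\ge0$ of $d=\min\{y,\lambda Gd\}$. There are none if $\lambda<\lambda^*$. They are multiples of $k$ if $\lambda=\lambda^*$. There is exactly one if $\lambda>\lambda^*$.
\end{lemma}
\begin{proof}
Every such solution is positive. Let $c=\max_jd_j/k_j$ be attained at $i$. Then $ck_i\le\lambda(Gd)_i\le ck_i\lambda/\lambda^*$, which gives the first two claims.

Let $\lambda>\lambda^*$. Iteration from $\varepsilon k\le y$ increases to a solution. If $d\ne d'$ are solutions, we may assume that $\kappa=\max_jd_j'/d_j>1$, attained at $i$. Then $d_i<y_i$, so
\[
d_i'\le\lambda(Gd')_i\le\kappa\lambda(Gd)_i=\kappa d_i=d_i' .
\]
Equality forces $d'=\kappa d$. Then $d<y$ and $d=\lambda Gd$, contradicting $\lambda\ne\lambda^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
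We first determine the totals, then the differences between rounds, and finally check which candidates are NEs.

\step{1}{Totals and differences}
Let $s$ be an NE. Since $V=\lambda GY$, equation \eqref{eq:clip} says that $Y$ is critical for the one-round game. Thus $Y\in\mathcal Y$, by Lemma~\ref{lem:front} if $\lambda\ne\lambda^*$ and by concavity if $\lambda=\lambda^*$.

Put $x^t=\sum_j\rho_js_j^t$, and suppose that $s_i^t>s_i^\tau$. Exchanging these entries is not profitable, so $x^t-\rho_is_i^t\ge x^\tau-\rho_is_i^\tau$. Hence $x^t>x^\tau$. If $\tau$ maximizes $x^\tau$, the vector $h=s^\tau$ therefore satisfies $h\ge s^t$ for all $t$. In particular $h>0$ and $\nu=h-\lambda Gh$. By \eqref{eq:kkt}, each difference $d^t=h-s^t$ solves
\begin{equation}\label{eq:d}
d=\min\{h,\lambda Gd\}.
\end{equation}

\step{2}{The case $\lambda\le\lambda^*$}
Lemma~\ref{lem:sat} gives (1), and shows that every NE at $\lambda^*$ has the form in (2). Conversely, a profile of that form satisfies \eqref{eq:clip}, and it satisfies \eqref{eq:kkt} with $\nu=(Y-\lambda^*GY)/T$. It is an NE because $\lambda^*<\bar\lambda$.

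\step{3}{Necessity for $\lambda>\lambda^*$}
The system in (3) is $D=\min\{Y,\lambda GD\}$, so $D$ exists and is unique by Lemma~\ref{lem:sat}. Let $A=\{t:s^t=h\}$. If $A=[T]$, then $s=s_{[T]}$. Otherwise, Lemma~\ref{lem:sat} shows that all $d^t$ with $t\notin A$ equal one vector $d\ne0$. Then $Y=T(h-d)+|A|d$. Equation \eqref{eq:d} reads $\min\{h-d,\lambda Gd-d\}=0$. Multiplying its two arguments by $T$ and $|A|$, we get the equivalent equation
\begin{equation}\label{eq:D}
\min\big\{Y-|A|d,\ \lambda G(|A|d)-|A|d\big\}=0 .
\end{equation}
Hence $|A|d=D$ and $s=s_A$.

\step{4}{Sufficiency and the count}
Given a nonempty $A$, put $d=D/|A|$, $h=(Y-D)/T+d$ and $\nu=h-\lambda Gh$. Then \eqref{eq:D} holds, and so does \eqref{eq:d}. Thus $s_A$ satisfies \eqref{eq:kkt}. Its totals are $Y$, so it also satisfies \eqref{eq:clip}. For $\lambda\le\bar\lambda$ it is therefore an NE. The profiles \eqref{eq:sA} are distinct because $D>0$.

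If $\lambda>\bar\lambda$, some client has a strictly convex payoff. At an NE this client plays an extreme point of $\cS_i$, and so works in only one round. Since $D>0$, this forces $|A|=1$. An NE exists and the rounds are interchangeable, so all $T$ such profiles are NEs.

Finally, \eqref{eq:split} shows that $s_A$ is not a local maximizer of $\Phi$ when $|A|\ge2$. The maximum is thus attained with $|A|=1$, and by symmetry at each such profile.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have extended the uniqueness theorem of \citet{lwz} to a necessary and sufficient condition for the total-budget game with an arbitrary reward schedule. Above $\lambda^*$, uniqueness requires the second-largest reward factor to stay below a threshold that is strictly smaller than the largest one. Without discounting, every equilibrium above $\lambda^*$ is given by \eqref{eq:sA}.

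Three questions remain open.
\begin{enumerate}
\item Outside cases (4a) and (4c) of Theorem~\ref{thm:uniq}, we characterize $\ls$ by \eqref{eq:sharp} but have no general closed form. We also give no bound on the number of sweeps in Theorem~\ref{thm:test}. Can uniqueness be decided in polynomial time?
\item A cap on the effort in each round would prevent the concentration found in Corollary~\ref{cor:disc}(3). Lemma~\ref{lem:helmert}(3) fails under such caps, so a different argument is needed.
\item Our proofs use the linearity of marginal costs. We do not know for which other convex costs a single threshold in $\lambda_2$ separates uniqueness from multiplicity.
\end{enumerate}

\end{document}
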